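# Log-concave posteriors, Moreau envelopes, and sharp contraction rates in sparse Gaussian models

Claude

*Autonomous unpublished manuscript*

**Abstract:** The hierarchical representation of the minimax concave penalty shows that a heavy-tailed prior can have a log-concave posterior. We determine how well such posteriors can concentrate in Gaussian models with known variance, allowing any prior that does not depend on the response. For every parameter set of Le Cam dimension at most $D$ in $\mathbb R^n$, $1\le D\le n$, a double Moreau envelope gives a strongly log-concave posterior with squared error $O(\sqrt{nD})$. This geometric mean cannot be improved in general. In $s$-sparse regression on a normalized Gaussian design, with $p\ge n^{1+\eta}$ for a fixed $\eta>0$ and $n\ge Cs\log(ep/s)$, the best squared prediction error of a log-concave posterior has order $\sqrt{ns\log p}$. For $s$-sparse normal means the optimal orders are $\sqrt{sn}$ for the posterior and $s^{2/3}n^{1/3}$ for its mean. We also locate the smoothness below which log-concave posteriors fail to be rate optimal over Besov bodies. For sparse normal means we find, up to logarithmic factors, the trade-off between posterior risk and the posterior's Poincaré constant.

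**AMS 2000 subject classifications:** Primary 62C10, 62C20; secondary 62J07.

**Keywords and phrases:** Bayesian LASSO, log-concavity, minimax concave penalty, Moreau envelope, Poincaré inequality, posterior contraction, sparsity.

**Contents**

1. Introduction
2. Main results
3. Discussion

Appendices A–E; References

## 1. Introduction

Suppose that $Z\sim N_n(\theta,I_n)$. Minimizing $\frac12\|Z-\theta\|^2+P(\theta)$ gives the maximum a posteriori (MAP) estimator under the prior $e^{-P}$. Convexity of this criterion is the same as log-concavity of the posterior. One property therefore underlies both the optimization theory for the MAP estimator and the standard guarantees for posterior sampling [13].

A good mode need not come with a good posterior. The LASSO attains the minimax rate over sparse vectors. However, Castillo, Schmidt-Hieber and van der Vaart [11] show that, at the same tuning, the posterior of the Bayesian LASSO [21] is far too diffuse. Spike-and-slab priors [12] and the horseshoe [24] repair this defect at the cost of log-concavity.

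The work of Strawderman, Wells and Schifano [23] suggests that the cost might be avoidable. They obtain the minimax concave penalty (MCP) estimator of [25] from a hierarchical prior whose negative log-posterior, for one coordinate, is
$$
\tfrac12(z-\theta)^2+\gamma|\theta|+\tfrac a2(\gamma-\lambda)^2,\qquad \gamma\ge0 .
$$
This is jointly convex when $a>1$. Their Theorem 2.4 likewise yields a proper prior with Cauchy tails and a log-concave posterior. Priors with log-concave posteriors thus form a much larger class than log-concave priors. The class allows heavy tails, nearly unbiased modes and dependence among coordinates. It is natural to ask whether some member has a posterior as good as its mode and, if not, how close one can come.

To make the question precise, let a *prior* be a Borel measure $\Pi$, possibly improper, whose posterior $\Pi_z$ exists for every $z$. It may depend on the parameter set and on a design matrix, but not on $Z$. A probability measure is *log-concave* if it has a log-concave density on some affine subspace. Linear images of log-concave measures are log-concave [7], so hierarchical models with jointly log-concave posteriors are included. Define the posterior risk and the risk of the posterior mean by
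$$
R(\Pi,\theta^*)=E_{\theta^*}\!\int\|\theta-\theta^*\|^2\,\Pi_Z(d\theta),\qquad
\bar R(\Pi,\theta^*)=E_{\theta^*}\Big\|\int\theta\,\Pi_Z(d\theta)-\theta^*\Big\|^2 .
$$
For $\Theta\subset\mathbb R^n$, put
$$
R_{lc}(\Theta)=\inf_\Pi\sup_{\theta^*\in\Theta}R(\Pi,\theta^*),\qquad
\bar R_{lc}(\Theta)=\inf_\Pi\sup_{\theta^*\in\Theta}\bar R(\Pi,\theta^*), \tag{1.1}
$$
where both infima run over all priors with log-concave posteriors.

Earlier lower bounds concern particular families: the double exponential prior [11], certain global-local normal mixtures [5], Gaussian priors [3], and exponential-power series priors [1]. Bellec [4] gives lower bounds for convex penalties, but these concern the mode. To our knowledge, the quantities (1.1) have not been determined before.

In this article we prove that $R_{lc}(\Theta)\le C\sqrt{nD}$ whenever $\Theta$ has Le Cam dimension at most $D$, where $1\le D\le n$. The prior is built from two Moreau envelopes. We then prove a lower bound for sparse regression in terms of the sparse eigenvalues of the design. For normalized Gaussian designs with $p\ge n^{1+\eta}$ and $n\ge Cs\log(ep/s)$, the two bounds match. For sparse normal means we find the orders of both quantities in (1.1), and show that a suitably tuned Bayesian LASSO attains each. In that problem, heavy tails and dependence cannot improve these worst-case rates while the posterior remains log-concave. Finally, we treat Besov bodies and replace log-concavity by a Poincaré inequality.

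Throughout, $c$ and $C$ are positive absolute constants whose values may change. A vector is $s$-sparse if it has at most $s$ nonzero entries.

## 2. Main results

### 2.1. Moreau envelopes and priors with log-concave posteriors

Let $\mathcal N\subset\mathbb R^n$ be nonempty, with finitely many points in each bounded set. Let $\Delta:\mathcal N\to[0,\infty)$ be any function. For $\tau\ge1$, set $a=2+1/\tau$ and define
$$
M(w)=\min_{u\in\mathcal N}\Big\{54\tau\Delta(u)+\frac{\|w-u\|^2}{2a}\Big\},\qquad
P(\theta)=\max_{w\in\mathbb R^n}\Big\{M(w)-\frac{\|\theta-w\|^2}{4}\Big\}. \tag{2.1}
$$
This double envelope is the regularization of Lasry and Lions [17]. With equal parameters in the two envelopes, the same operation turns the $\ell_0$ penalty into the MCP [22, 10]. One may therefore view $P$ as a smoothed MCP for an arbitrary model.

**Theorem 2.1.** *Let $\Pi$ have density $e^{-P}$. For every $z$, the negative log-posterior is $\frac12$-strongly convex and has a $(1+\tau)$-Lipschitz gradient. For $\theta^*\in\mathbb R^n$ and $u_0\in\mathcal N$, let*
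$$
\Gamma=\|\theta^*-u_0\|^2+\tau\Delta(u_0)+\tau\log\sum_{u\in\mathcal N}\exp\Big\{-\Delta(u)-\frac{\|u-u_0\|^2}{2000\,\tau}\Big\}.
$$
*Then*
$$
R(\Pi,\theta^*)\le C\Gamma+\frac{2n}{\tau},\qquad \bar R(\Pi,\theta^*)\le C\Gamma+\frac{2n}{\tau^2}.
$$
*If $\sum_u e^{-\Delta(u)}\le1$, then $e^{-P}$ is integrable and $\Gamma\le\|\theta^*-u_0\|^2+\tau\Delta(u_0)$.*

The proof is in Appendix A. It rests on an exact representation: a posterior draw is the MAP estimator computed from perturbed data $Z+\xi$, where $\xi$ is sub-Gaussian with variance proxy $1+\tau$. The representation is in the spirit of perturb-and-MAP sampling [20]. Sub-Gaussianity of the score of a smooth density is known (see [19]), and we include its short proof.

Let $1\le D\le n$. Following [18], say that $\Theta$ has *Le Cam dimension at most $D$* if, for every $\epsilon\ge\sqrt D$, no closed ball of radius $2\epsilon$ contains more than $e^D$ points of $\Theta$ with mutual distances exceeding $\epsilon$. This is the classical condition for the existence of an estimator with risk $O(D)$.

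**Corollary 2.2.** *If $\Theta\subset\mathbb R^n$ has Le Cam dimension at most $D$, where $1\le D\le n$, then*
$$
R_{lc}(\Theta)\le C\sqrt{nD},\qquad \bar R_{lc}(\Theta)\le Cn^{1/3}D^{2/3}.
$$

The set $\Theta$ need not be convex, symmetric or bounded.

### 2.2. Lower bounds for sparse regression

Let $\theta=X\beta$, where the $n\times p$ matrix $X$ has columns $X_j$ of unit length. Write $\Theta_s(X)=\{X\beta:\beta\text{ is }s\text{-sparse}\}$. Let $\kappa_k$ be the largest eigenvalue of $X_J'X_J$ over all sets $J$ of $k$ columns. The next result requires only contraction in probability.

**Theorem 2.3.** *Let $X$ have unit columns, let $1\le s\le p/100$, and let $r>0$.*

*(a) Suppose a prior on $\theta\in\mathbb R^n$ has log-concave posteriors and satisfies*
$$
E_{\beta^*}\Pi_Z\big(\|\theta-X\beta^*\|^2>r\big)\le\tfrac1{100}
$$
*for every $s$-sparse $\beta^*$. Then, for every integer $k$ with $s\le k\le p/100$ and $\kappa_k\le k/400$,*
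$$
r\ge c\,\sqrt{\frac{sk}{\kappa_s\kappa_k}}\;\log\frac pk .
$$

*(b) Let $p\ge40000$. Suppose a prior on $\beta\in\mathbb R^p$ has log-concave posteriors and satisfies*
$$
E_{\beta^*}\Pi_Z\big(\max\{\|\beta-\beta^*\|^2,\|X(\beta-\beta^*)\|^2\}>r\big)\le\tfrac1{100}
$$
*for every $s$-sparse $\beta^*$. Then $r\ge c\sqrt{sp/\kappa_s}$.*

The proof, in Appendix B, removes one variable from the true model. A concentrated posterior must be narrow in the direction of a typical absent variable. Log-concavity then forces a steep exponential tail in that direction. When the variable is restored, the likelihood cannot overcome this tail unless the coefficient is large.

In the usual scaling, with columns of length $\sqrt n$ and average prediction error, the squared errors above are divided by $n$. If $\kappa_s$ is bounded, part (b) shows that uniform consistency in both losses requires $sp=o(n^2)$. Part (a) shows that the first bound in Corollary 2.2 is sharp.

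**Corollary 2.4.** *Let $X$ be obtained by normalizing the columns of an $n\times p$ matrix with independent $N(0,1)$ entries. If $Cs\log(ep/s)\le n\le p$, then with probability at least $1-e^{-cn}$,*
$$
c\sqrt{ns\log(ep/n)}\;\le\; R_{lc}(\Theta_s(X))\;\le\; C\sqrt{ns\log(ep/s)} .
$$
*Both sides have order $\sqrt{ns\log p}$ when $p\ge n^{1+\eta}$ for a fixed $\eta>0$. Moreover, for $n\ge2$ and $C\log n\le D\le n$, the supremum of $R_{lc}(\Theta)$ over sets $\Theta\subset\mathbb R^n$ of Le Cam dimension at most $D$ has order $\sqrt{nD}$.*

**Remark 2.5.** Evaluating (2.1) may require a combinatorial search. In regression one can instead use the convex penalty
$$
P(\theta)=\min_b\{\lambda\|b\|_1+\tfrac\tau2\|\theta-Xb\|^2\},
$$
whose gradient costs one LASSO fit. Equations (A.1)–(A.3) below then hold with $\bar u=Xb$. They show that $b$ is a LASSO estimate for the response $Z+\xi$, with penalty level $\lambda(1+1/\tau)$. Suppose $s\log p\le n$, and take $\tau=\sqrt{n/(s\log p)}$ and $\lambda=C\sqrt{\tau\log p}$. If the restricted eigenvalue of [6] is bounded below, the prediction bound of that paper gives contraction in probability at squared radius $O(\sqrt{ns\log p})$.

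### 2.3. Modes, means and posteriors in sequence models

Let $\Theta_s$ be the set of $s$-sparse vectors in $\mathbb R^n$. Its minimax risk has order $s\log(en/s)$, and soft thresholding attains this order [15]. Thus the mode of a log-concave posterior can be rate optimal. When $s/n\to0$, neither its mean nor the posterior itself can be.

**Theorem 2.6.** *For all $1\le s\le n$, up to absolute constants,*
$$
\bar R_{lc}(\Theta_s)\asymp s\,(n/s)^{1/3},\qquad R_{lc}(\Theta_s)\asymp s\,(n/s)^{1/2}.
$$
*The prior $\exp(-\lambda\|\theta\|_1)$ attains the first order with $\lambda=(n/s)^{1/6}$ and the second with $\lambda=(n/s)^{1/4}$.*

The same obstruction appears in function estimation. Consider the model
$$
Z_{jk}=\theta_{jk}+N^{-1/2}\varepsilon_{jk},\qquad j\ge0,\quad 1\le k\le2^j,
$$
with independent standard normal errors and squared $\ell_2$ loss. Let $0<q<2$ and $\alpha'=\alpha+\frac12-\frac1q>0$. The Besov body $B^\alpha_q$ consists of the sequences with $\|\theta_{j\cdot}\|_q\le2^{-j\alpha'}$ for all $j$. Its minimax rate is $N^{-2\alpha/(2\alpha+1)}$, while linear estimators attain only the rate with $\alpha'$ in place of $\alpha$ [16]. Agapiou and Wang [3] show that Gaussian priors suffer from the limitation of linear methods. Rescaled exponential-power priors attain the minimax rate in part of the parameter range [2].

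**Theorem 2.7.** *Fix $0<q<2$ and $\alpha>1/q-1/2$ with $\alpha\ne2/q-1$. Consider probability priors on $\ell_2$ whose posteriors almost surely have log-concave finite-dimensional marginals. As $N\to\infty$, the smallest worst-case posterior risk over $B^\alpha_q$ has order*
$$
N^{-2\gamma/(2\gamma+1)},\qquad \gamma=\min(\alpha,2\alpha'),
$$
*with constants depending on $\alpha$ and $q$.*

Hence a log-concave posterior can be rate optimal if $\alpha>2/q-1$, and every such posterior loses a power of $N$ if $\alpha<2/q-1$. Theorems 2.6 and 2.7 are proved in Appendices C and D.

### 2.4. Extensions to posteriors satisfying a Poincaré inequality

A probability measure $\mu$ has Poincaré constant at most $K$ if $\operatorname{Var}_\mu f\le K\int\|\nabla f\|^2d\mu$ for all bounded smooth $f$. For a smooth density, the best $K$ is the relaxation time of the Langevin diffusion. Strong log-concavity gives a dimension-free constant [8], but is not necessary for one.

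**Theorem 2.8.** *Let $K\ge1$.*

*(a) Let $X$ have unit columns, let $1\le s\le p/2$, and put $d=p/\|X\|_{op}^2$. Suppose that $\Pi_z$ has Poincaré constant at most $K$ for every $z$. If $r\ge s$ and $R(\Pi,\theta^*)\le r$ for all $\theta^*\in\Theta_s(X)$, then*
$$
Kr^3\ge c\,s^2d/\kappa_s^2 .
$$

*(b) Let $n\ge4s$ and $K\le n/s$. Among priors whose posteriors all have Poincaré constant at most $9K$, the smallest worst-case posterior risk over $\Theta_s$ lies between*
$$
c\,s\Big(\frac n{sK}\Big)^{1/3}\quad\text{and}\quad C\,s\Big(\frac n{sK}\Big)^{1/3}\log^2\frac ns .
$$

In particular, a prior with rate-optimal posterior risk over $\Theta_s$ has, for some data, a posterior Poincaré constant of order at least $(n/s)/\log^3(n/s)$. The proof is in Appendix E.

## 3. Discussion

The hierarchy of [23] shows that a convex criterion can have a sparse and nearly unbiased minimizer. Our results quantify how much of that success can pass to the rest of the posterior. For sparse normal means, the best risk per nonzero coordinate has order $\log(en/s)$ for the mode, $(n/s)^{1/3}$ for the mean, and $(n/s)^{1/2}$ for a posterior draw. For general models, a Moreau envelope limits the posterior risk to the geometric mean of the model dimension and the ambient dimension.

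The lower bounds assume a known variance and a prior that does not depend on the response. They do not cover empirical Bayes procedures, or posteriors that are log-concave only after a nonlinear reparametrization. Theorem 2.8 gives a polynomial bound on a relaxation time and does not exclude polynomial-time sampling.

We have not determined sharp constants, closed the logarithmic gap in Corollary 2.4 when $p=n^{1+o(1)}$, or matched Theorem 2.3(b) when $p>n$.

## Appendix A: Proofs of Theorem 2.1 and Corollary 2.2

*Regularity.* The function $M$ is continuous and grows at most like $\|w\|^2/(2a)$, where $a>2$. Hence the maximum in (2.1) is attained. Taking $w=\theta$ gives $P\ge M\ge0$, so all posteriors exist. It also gives
$$
e^{-P(\theta)}\le\sum_u e^{-\Delta(u)-\|\theta-u\|^2/(2a)},
$$
which proves the integrability claim. The simplified bound on $\Gamma$ is immediate.

The function $P(\theta)+\|\theta\|^2/4$ is a supremum of affine functions, hence convex. Next, $M(w)-\|w\|^2/(2a)$ is concave. Since $a=2+1/\tau$, the Cauchy–Schwarz inequality shows that the quadratic form
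$$
\frac{\|w\|^2}{2a}-\frac{\|\theta-w\|^2}{4}-\frac{\tau\|\theta\|^2}{2}
$$
is nonpositive, hence jointly concave. Maximizing over $w$ shows that $P(\theta)-\tau\|\theta\|^2/2$ is concave. Thus $P$ is continuously differentiable, and $V_z(\theta)=\frac12\|z-\theta\|^2+P(\theta)$ has the stated convexity and smoothness.

*The perturbation.* Write $Z=\theta^*+\varepsilon$, draw $\theta\sim\Pi_Z$, and put $\xi=\nabla V_Z(\theta)$. Then $\nabla V_{Z+\xi}(\theta)=0$, so $\theta$ is the MAP estimator at $Z+\xi$. For each $v\in\mathbb R^n$,
$$
V_Z(\theta-v)\le V_Z(\theta)-v'\nabla V_Z(\theta)+\tfrac12(1+\tau)\|v\|^2 .
$$
The integral of $e^{-V_Z(\theta-v)}$ over $\theta$ does not depend on $v$. Therefore $E(e^{v'\xi}\mid Z)\le e^{(1+\tau)\|v\|^2/2}$. With $\zeta=\varepsilon+\xi$, it follows that
$$
E(\xi\mid Z)=0,\qquad Ee^{v'\zeta}\le e^{(2+\tau)\|v\|^2/2},\qquad E\|\zeta\|^2\le(2+\tau)n. \tag{A.1}
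$$

*Decomposition of a draw.* Let $w$ attain the maximum defining $P(\theta)$, and let $g=\nabla P(\theta)$. Then $g=(w-\theta)/2$. Let $U$ be the finite set of minimizers defining $M(w)$.

Near $w$, the function $M$ is the minimum of the quadratics indexed by $U$. Optimality of $w$ implies that zero lies in the convex hull of $\{(w-u)/a-g:u\in U\}$, since otherwise a separating direction would increase the objective. Thus $w=\bar u+ag$ for some convex combination $\bar u=\sum_{u\in U}\pi_uu$, and so $\theta=\bar u+g/\tau$.

Put $\rho=\tau/(1+\tau)$. Substituting in $\xi=\theta-Z+g$ gives
$$
g=\rho(\zeta+\theta^*-\bar u), \tag{A.2}
$$
$$
\theta-\theta^*=\rho(\bar u-\theta^*)+\frac{\zeta}{1+\tau}. \tag{A.3}
$$

*Bounding $\bar u$.* Write $A=54\tau\Delta$, $v_u=u-u_0$, $h=\bar u-u_0$ and $\delta=\theta^*-u_0$. Comparing $u\in U$ with $u_0$ in the definition of $M(w)$ gives
$$
A(u)+\frac{\|v_u\|^2}{2a}\le A(u_0)+\frac{(w-u_0)'v_u}{a}.
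$$
Average with weights $\pi_u$. By (A.2) and $\rho\ge1/a$, the average of the last term is
$$
\|h\|^2/a+g'h=(1/a-\rho)\|h\|^2+\rho(\zeta+\delta)'h\le\rho(\zeta+\delta)'h .
$$
Now use $1/(2a)\ge3/18$, the inequality $\rho\,\delta'v_u\le\|v_u\|^2/18+\frac92\|\delta\|^2$, and $\|h\|^2\le\sum_u\pi_u\|v_u\|^2$. We obtain
$$
\frac{\|h\|^2}{18}\le A(u_0)+\tfrac92\|\delta\|^2+T,\qquad
T=\sup_{u\in\mathcal N}\Big\{\rho\,\zeta'v_u-\frac{\|v_u\|^2}{18}-A(u)\Big\}.
$$
By (A.1) and $2+\tau\le3\tau$,
$$
Ee^{T/(54\tau)}\le\sum_u\exp\{-\Delta(u)-\|v_u\|^2/(1944\tau)\}.
$$
The last two terms of $\Gamma$ have a nonnegative sum, because the series contains $u=u_0$. Jensen's inequality therefore gives $E\|\bar u-\theta^*\|^2\le C\Gamma$.

The bound on $R$ follows from (A.1) and (A.3), since $(2+\tau)/(1+\tau)^2\le1/\tau$. Taking the conditional expectation of (A.3) given $Z$ replaces $\zeta$ by $\varepsilon$, which gives the bound on $\bar R$. ∎

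*Proof of Corollary 2.2.* Let $\epsilon^2=4000\tau D$ and $\Delta=0$. Let $\mathcal N$ be a maximal subset of $\Theta$ with mutual distances exceeding $\epsilon$. For $k\ge1$, the part of $\Theta$ in a ball of radius $2^k\epsilon$ is covered by at most $e^D$ balls of radius $2^{k-1}\epsilon$. By induction, such a ball contains at most $e^{kD}$ points of $\mathcal N$. The series in $\Gamma$ is therefore at most
$$
1+\sum_{k\ge1}\exp\{(k-2\cdot4^{k-1})D\}\le2 .
$$
Every $\theta^*\in\Theta$ is within $\epsilon$ of some $u_0\in\mathcal N$, so $\Gamma\le C\tau D$. Choose $\tau=(n/D)^{1/2}$ for $R$ and $\tau=(n/D)^{1/3}$ for $\bar R$. ∎

## Appendix B: Proofs of Theorem 2.3 and Corollary 2.4

The ratio $\kappa_k/k$ is the maximum, over unit vectors $h$, of the average of the $k$ largest values of $(X_j'h)^2$. It is therefore nonincreasing in $k$, and
$$
\#\{j:|X_j'h|>\|h\|\sqrt{\kappa_k/k}\}<k\quad\text{for every }h. \tag{B.1}
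$$

*A coupling.* Given $t>0$, choose a uniformly random set $S\subset\{1,\dots,p\}$ of size $s$ and a uniformly random $j\in S$. Let
$$
\beta_1=t1_S,\qquad \beta_0=t1_{S\setminus\{j\}},\qquad \theta_i=X\beta_i,\qquad Z_i=\theta_i+\varepsilon,
$$
where $\varepsilon\sim N_n(0,I_n)$ is independent of $(S,j)$. Let $\mu_i$ be the posterior at $Z_i$. We use three facts.

- Given $(S,\varepsilon)$, the measure $\mu_1$ is fixed and $j$ is uniform on $S$.
- Given $(S\setminus\{j\},\varepsilon)$, the measure $\mu_0$ is fixed and $j$ is uniform on $p-s+1$ indices. This number is at least $p/2$ when $s\le p/2$.
- With $W=X_j'(\theta-\theta_0)$, we have $d\mu_1/d\mu_0=e^{tW}/\int e^{tW}d\mu_0$.

*Proof of Theorem 2.3.* We treat the two parts together.

In (a), let $x=\theta$, $x_i=\theta_i$, $L=W$ and $\kappa=\kappa_k$. In (b), let $x=\beta$ and $x_i=\beta_i$, let $L$ be the $j$th coordinate of $\beta-\beta_0$, and put $\kappa=1$ and $k=\lfloor p/100\rfloor$. In both cases $s\le k\le p/100$ and $\kappa/k\le\min(1/400,\kappa_s/s)$. Set
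$$
t=20\sqrt{\kappa_sr/s},\qquad B=\{x:\|x-x_0\|\le\sqrt r+t\},\qquad u=(\sqrt r+t)\sqrt{\kappa/k}.
$$
Since $\kappa_s\le s$,
$$
u\le t/10,\qquad u\le21\sqrt{r\kappa/k}. \tag{B.2}
$$

First consider $\mu_0$. Average over $j$, using the contraction hypothesis and (B.1). In (b), apply (B.1) to $I_p$ when bounding $L$. This gives
$$
E\mu_0(B^c)\le0.01,\qquad E\mu_0(B\cap\{|L|>u\})\le\frac{2k}p,\qquad
E\mu_0(W<-t)\le0.01+\frac{2s}p\le0.03 .
$$

Next consider $\mu_1$. If $x$ lies in the contraction set around $x_1$, then $x\in B$ and $\sum_{i\in S}\{X_i'(\theta-\theta_1)\}^2\le\kappa_sr$. So $|W-t|>t/2$ for at most $4\kappa_sr/t^2=s/100$ choices of $j\in S$. The same count holds for $|L-t|>t/2$. Consequently the set
$$
G=B\cap\{L\ge t/2\}\cap\{W\le3t/2\}
$$
satisfies $E\mu_1(G^c)\le0.03$.

By Markov's inequality, with probability at least $1-0.04-0.5-0.06-0.06>0$,
$$
\mu_0(B)\ge\tfrac34,\qquad \mu_0(B\cap\{|L|>u\})\le\frac{4k}p,\qquad \mu_0(W\ge-t)\ge\tfrac12,\qquad \mu_1(G)\ge\tfrac12 .
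$$
Fix such a realization and put $f(v)=\mu_0(B\cap\{L\ge v\})$. We have $\int e^{tW}d\mu_0\ge\frac12e^{-t^2}$, so $\frac12\le\mu_1(G)\le2e^{5t^2/2}\mu_0(G)$. Hence
$$
f(t/2)\ge\tfrac14e^{-5t^2/2}. \tag{B.3}
$$

The function $f$ is log-concave, because $B$ is convex, $L$ is affine and $\mu_0$ is log-concave [7]. Also $f(-u)\ge\frac12$ and $f(2u)\le4k/p\le\frac14$. Extrapolating $\log f$ from these two points and using (B.2),
$$
\log f(t/2)\le\log\tfrac14-\frac{t/2-2u}{3u}\log\frac p{8k}\le\log\tfrac14-\frac{t}{10u}\log\frac p{8k}.
$$
Comparison with (B.3) gives
$$
tu\ge\tfrac1{25}\log\frac p{8k}\ge\tfrac1{50}\log\frac pk .
$$
On the other hand, (B.2) gives $tu\le420\,r\sqrt{\kappa_s\kappa/(sk)}$. Both parts follow. ∎

**Remark B.1.** The proof uses the contraction hypothesis only for $\beta^*\in\{0,t\}^p$ with $s-1$ or $s$ nonzero entries. It remains valid if the prior depends on an auxiliary random variable independent of $(S,j,\varepsilon)$, provided that the expectations also average over that variable.

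*Proof of Corollary 2.4.* A volume comparison in each of $\binom ps$ subspaces shows that $\Theta_s(X)$ has Le Cam dimension at most $s\log(5ep/s)$. Corollary 2.2 gives the upper bound.

An $n\times k$ standard Gaussian matrix has norm at most $\sqrt n+\sqrt k+x$ with probability at least $1-e^{-x^2/2}$ [14]. All $p$ unnormalized columns have length at least $\sqrt n/2$ with probability at least $1-pe^{-cn}$. Our assumption implies $n\ge C\log(ep)$. A union bound over column subsets therefore shows that, with probability at least $1-e^{-cn}$,
$$
\kappa_s\le C,\qquad \kappa_k\le C\log(ep/n)\quad\text{for }k=\lfloor n/100\rfloor .
$$
If the constant in the assumption is large enough, then $s\le k$ and $\kappa_k\le k/400$. By Markov's inequality, Theorem 2.3(a) applies with $r$ equal to $100$ times the worst-case posterior risk. This gives the lower bound.

For the last assertion, take $p=n^2$ and $s=\lfloor D/(C_1\log n)\rfloor$ with $C_1$ a large constant. Then $\Theta_s(X)$ has Le Cam dimension at most $D$, and the lower bound has order $\sqrt{nD}$. ∎

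## Appendix C: Proof of Theorem 2.6

*Upper bounds.* Consider one coordinate with prior $e^{-\lambda|\theta|}$, $\lambda\ge1$. Let $m(z)$ be the posterior mean. The posterior variance equals $m'(z)$ and is at most one [8]. Symmetry gives $m(0)=0$, so $|m(z)|\le|z|$. Integration by parts gives $|m(z)-z|\le\lambda$. Thus the posterior risk is at most $2\lambda^2+3$ at every $\theta^*$.

If $|z|\le\lambda/2$, the posterior density on each half-line is $e^{-\lambda|\theta|/2}$ times a nonincreasing function of $|\theta|$. Its second moment is therefore at most $8/\lambda^2$. Integrating $m'$ gives $|m(z)|\le8|z|/\lambda^2$ on this range.

For all $z$, the posterior second moment is at most $z^2+1$. When $|\theta^*|\le\lambda/4$, the normal tail gives $E(Z^2+1)1\{|Z|>\lambda/2\}\le C\lambda^{-4}$. Combining these bounds, for one coordinate,
$$
R(\Pi,\theta^*)\le C\{\lambda^{-2}+\min(\theta^{*2},\lambda^2)\},\qquad \bar R(\Pi,0)\le C\lambda^{-4}. \tag{C.1}
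$$
Since $\bar R\le R$, summing over coordinates gives $R\le C(s\lambda^2+n\lambda^{-2})$ and $\bar R\le C(s\lambda^2+n\lambda^{-4})$ on $\Theta_s$. The stated choices of $\lambda$ give the upper bounds.

*Lower bounds.* Both quantities in (1.1) are at least $s$, the minimax risk on an $s$-dimensional subspace. We may therefore assume $s\le n/100$ and $n\ge40000$. The bound on $R_{lc}$ then follows from Theorem 2.3(b) with $X=I_n$.

Suppose that $\Pi$ has log-concave posteriors and $\bar R\le r$ on $\Theta_s$. Define $b>0$ by $b^{-2}=6\sqrt{r/n}$. If $b<8$, then $r\ge cn$ and we are done. Otherwise use the coupling of Appendix B with $X=I_n$ and $t=b/4\ge2$.

Condition on $S$, $j$ and all errors except $\varepsilon_j$. Let $m(x)$ be the posterior mean of the $j$th coordinate when the $j$th observation equals $x$. The marginal posteriors of this coordinate form a log-concave exponential family in $x$. Hence $v=m'$ is their variance and $v'$ is their third central moment. A log-concave law on the line satisfies $|v'|\le2v^{3/2}$ [9]. So either $v\equiv0$ or $v^{-1/2}$ is $1$-Lipschitz.

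The risk bound at $\beta_0$ gives $Em(\varepsilon_j)^2\le2r/n$. With probability at least $\frac12$, the conditional expectation over $\varepsilon_j$ is therefore at most $4r/n$. On this event, monotonicity of $m$ and $\Pr(\varepsilon_j>1)>1/9$ give
$$
m(1)\le b^{-2},\qquad m(-1)\ge-b^{-2}.
$$
Thus $v(x_0)\le b^{-2}$ for some $x_0\in[-1,1]$, and $v\le4b^{-2}$ on $[x_0,x_0+b/2]$. This interval contains $t$, so
$$
m(t)\le b^{-2}+2/b\le t/2 .
$$
If also $\varepsilon_j\le0$, the squared error in coordinate $j$ at $\beta_1$ is at least $t^2/4$. Therefore $r/s\ge t^2/16=\sqrt{n/r}/1536$, which gives $r\ge cs^{2/3}n^{1/3}$. ∎

## Appendix D: Proof of Theorem 2.7

Multiply the observations by $\sqrt N$. Level $j$ then ranges over an $\ell_q$ ball of radius $\rho_j=\sqrt N2^{-j\alpha'}$. We must show that the optimal rescaled risk has order
$$
N^{1/(2\alpha+1)}+N^{1/(4\alpha'+1)}.
$$
Define real numbers $j_0\le j_1$ by $2^{j_0}=N^{1/(2\alpha+1)}$ and $2^{j_1/2}=N^{1/(4\alpha'+1)}$. Then $\rho_{j_0}^q=2^{j_0}$ and $\rho_{j_1}^2=2^{j_1/2}$.

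*Lower bound.* At level $\lfloor j_0\rfloor$ the body contains the cube with coordinates in $[-1,1]$. Every estimator therefore has worst-case risk at least $c2^{j_0}$.

Next restrict the truth to level $j=\lfloor j_1\rfloor$. The observations at the other levels are then independent noise. Given them, the marginal posterior at level $j$ arises from a prior on $\mathbb R^{2^j}$, so Remark B.1 applies. Take $X$ to be the identity, $s=1$, and $r$ equal to $100$ times the worst-case risk. If $20\sqrt r\le\rho_j$, the signals in Remark B.1 belong to the body, and $r\ge c2^{j/2}$. Otherwise $r\ge\rho_j^2/400$. In both cases $r$ has order at least $2^{j_1/2}$.

*Upper bound.* Use independent coordinates. For $j\le j_0$, use the double exponential prior with $\lambda=1$. By (C.1), level $j$ contributes at most $C2^j$. For $j>j_1$, use a point mass at zero, which contributes at most $\rho_j^2$. These two ranges contribute $O(2^{j_0}+2^{j_1/2})$ in total.

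For $j_0<j\le j_1$, use the double exponential prior with $\lambda_j^{4-q}=2^j/\rho_j^q\ge1$. Since $\min(x^2,\lambda^2)\le|x|^q\lambda^{2-q}$, (C.1) bounds the contribution of level $j$ by a constant times
$$
b_j=2^{j(2-q)/(4-q)}\rho_j^{2q/(4-q)} .
$$
This is geometric in $j$ with ratio $2^{2q(\alpha-2\alpha')/(4-q)}$. The ratio differs from one because $\alpha\ne2/q-1$. The values at $j_0$ and $j_1$ are $2^{j_0}$ and $2^{j_1/2}$, so the sum has the required order. ∎

## Appendix E: Proof of Theorem 2.8

*Part (a).* Use the coupling of Appendix B with $t^2=48\kappa_sr/s\ge48$. Averaging over $j$ gives
$$
E\int W^2d\mu_0\le2r/d,\qquad E\int(W-t)^2d\mu_1\le\kappa_sr/s .
$$
Fix a realization in which both integrals are at most three times these bounds, and put $v=6r/d$. Then
$$
\mu_0(|W|>1/t)\le vt^2,\qquad \mu_1(W\ge2/t)\ge\mu_1(W\ge t/2)\ge\tfrac34 .
$$

If $vt^2>1/100$, then $r^2\ge csd/\kappa_s$. This implies the claim, because $K\ge1$ and $\kappa_s/s\ge\kappa_p/p=1/d$.

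Otherwise, let $\nu_x\propto e^{xW}\mu_0$ be the posterior at $Z_0+xX_j$. By continuity, $\nu_x(W\ge2/t)=\frac12$ for some $x\in[0,t]$. For this $x$,
$$
\nu_x(1/t<W<2/t)\le\frac{e^2vt^2}{0.99\,e^{-1}}\le21vt^2<\tfrac14 .
$$
Let $f$ be a smooth function of $W$ that equals zero for $W\le1/t$, equals one for $W\ge2/t$, and has slope at most $2t$ in absolute value. Its variance under $\nu_x$ is at least $\frac14\cdot\frac12$. The Poincaré inequality gives $\frac18\le84Kvt^4$, which is the claim.

*Part (b).* The lower bound follows from (a) with $X=I_n$, since the worst-case risk is at least $s$. For the upper bound, put
$$
m=n/s,\qquad \ell=\log m,\qquad h=(K/m)^{1/6},\qquad \lambda=2\ell/h,\qquad \omega=h/K .
$$
Give the coordinates independent priors proportional to $\delta_0+\omega e^{-\lambda(|x|-h)_+}dx$. For one coordinate, define
$$
\varphi(x)=\omega\exp\{zx-x^2/2-\lambda(|x|-h)_+\},\qquad H=\int\varphi,\qquad w=\frac{H}{1+H}.
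$$
The posterior is $(1-w)\delta_0+w\nu$, where $\nu$ has the $1$-strongly log-concave density $\varphi/H$.

We first bound the risk. At $\theta^*=0$ we have $Ee^{Zx-x^2/2}=1$. Since $1+H\ge1$ and $\lambda h\ge1$, the posterior risk there is at most
$$
\omega\int x^2e^{-\lambda(|x|-h)_+}dx\le Ch^4/K .
$$
For any $z$, the argument of Appendix C gives $\int(x-z)^2d\nu\le\lambda^2+1$. The atom contributes $z^2/(1+H)$ to the second moment about $z$. This is at most $4\lambda^2$ if $|z|\le2\lambda$. Otherwise $H\ge\omega e^{z^2/8}$ and $1/\omega\le m$, so the contribution is at most $Cme^{-\lambda^2/4}\le C$.

Every coordinate therefore has posterior risk at most $C\lambda^2$. The total on $\Theta_s$ is at most
$$
C(nh^4/K+s\lambda^2)\le Cs(m/K)^{1/3}\ell^2 .
$$

It remains to bound the Poincaré constant. By symmetry, take $z\ge0$, and let $x_*\ge0$ be the mode of $\nu$. Write $I=\int f'^2d\nu$. By [8], $\operatorname{Var}_\nu f\le I$. Strong log-concavity also shows that the mass of $\nu$ beyond $x$, on the side away from $x_*$, is at most $\sqrt{\pi/2}\,\varphi(x)/H$. Hence
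$$
\Big(\int f\,d\nu-f(x_*)\Big)^2\le\frac\pi2 I .
$$
By the Cauchy–Schwarz inequality,
$$
\{f(x_*)-f(0)\}^2\le HJI,\qquad J=\int_0^{x_*}\frac{dx}{\varphi(x)} .
$$
On $[0,x_*]$ we have $\varphi\ge\omega$. If $x_*>h$, then $x_*=z-\lambda$, and $\varphi(x)\ge\omega m^2e^{x^2/2}$ on $[h,x_*]$. In either case $J\le2h/\omega=2K$.

Since $(1-w)H\le1$, the posterior variance of $f$ satisfies
$$
w\operatorname{Var}_\nu f+w(1-w)\Big(\int f\,d\nu-f(0)\Big)^2\le(1+\pi+4K)\,wI\le9K\,wI .
$$
The posterior expectation of $f'^2$ is at least $wI$, so each coordinate has Poincaré constant at most $9K$. The Poincaré inequality passes to product measures with the same constant. ∎
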